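# On the Decidability of Solution Existence for Stationary Convex Quadratic Programming Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an algorithm can recognize the solvable convex quadratic programs on a sequence space when the data are rational and stationary. If the same linear inequalities are imposed at every stage, no algorithm can. We construct one symmetric rational polytope $P\subset\mathbb R^5\times\mathbb R^5$ with nonempty interior for which it is undecidable, given a rational $x_0$, whether $\sum_k\|x_k\|^2$ has a minimizer among the square summable sequences with $(x_k,x_{k+1})\in P$. Hence solvability of the constrained infinite-horizon linear quadratic regulator is undecidable. So are membership in a maximal controlled invariant set and termination of a linear-constraint loop from a given initial state. For a second family with stagewise constraints, whose members are feasible and have a nonnegative Legendre objective, neither attainment nor its failure is semidecidable. With only finitely many quadratic constraints, solvability is decidable on the half-line, and it is undecidable on the quarter plane when boundary terms are allowed.

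## 1. Introduction

A quadratic function that is bounded below on a nonempty polyhedron in $\mathbb R^n$ attains its infimum there [12]. For convex objectives this remains true under convex quadratic constraints [3, 15]. In Hilbert spaces further hypotheses are needed; see Bonnans and Shapiro [8, Theorem 3.128], Schochetman, Smith and Tsui [19], and [13]. Dong and Tam [10] proved attainment for feasible convex quadratic programs with finitely many constraints, provided that the objective is bounded below on the feasible set and its quadratic part is a Legendre form. They ended by asking for a *verifiable* necessary and sufficient condition for solvability.

We take this word literally: a condition is verifiable if an algorithm can test it from a finite description of the problem. In finite dimension Tarski's theorem [23] supplies such an algorithm, and only its cost is at issue [1, 21]. In infinite dimension the simplest finitely described problems are the stationary ones, whose operators are banded block Toeplitz matrices.

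Their main example is the constrained linear quadratic regulator, which underlies model predictive control. Under the usual assumptions, a solvable regulator problem reduces to a finite quadratic program with a long enough horizon, as shown by Chmielewski and Manousiouthakis [9] and by Scokaert and Rawlings [20]. This reduction does not tell us when the search for a horizon may be abandoned.

We prove the following for rational stationary data.

* With linear inequalities at every stage, solvability is undecidable. The objective can be $\|x\|^2$, each stage can have five variables, and everything except the initial point can be fixed (Theorem 3.2). In particular, the required horizon has no computable bound.
* With such constraints, the difficulty persists for problems known to be feasible and to have a nonnegative Legendre objective. Then neither the solvable nor the unsolvable problems can be enumerated (Theorem 3.6).
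* With finitely many quadratic constraints, as in [10], solvability on the half-line has a verifiable necessary and sufficient condition, without any Legendre assumption (Theorem 3.8). On the quarter plane, with boundary terms allowed, it has none, even under the Legendre assumption (Theorem 3.9).

The first two statements are the main results. The undecidability theorems known to us for such systems use a nonconvex transition rule: a piecewise affine map [14], a saturation [6], or a union of affine subspaces as control set [11]. For convex polytopic control sets, Fijalkow et al. [11] proved hardness relative to open problems on linear recurrences. Ben-Amram, Genaim and Masud [4] proved undecidability for integer linear-constraint loops with an irrational coefficient and left the rational case open. Corollary 3.4 settles the rational case when the initial state is given.

The obstacle is that a convex transition rule permits mixtures of the instructions of a machine. We encode a queue machine in the plane, in the manner of [14], and lift the plane by its quadratic monomials. Any use of a wrong instruction then makes the lifted version of a certain square negative. This error grows geometrically, so a bounded trajectory cannot contain it. Two earlier ideas are related: repeated linear inequalities can approximate a circle or a parabola [2, 5], and strong discounting permits complicated optimal paths in convex models [7].

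Section 2 fixes the notation and recalls the facts we need from computability theory. Section 3 contains the results and their proofs, and Section 4 lists some open questions.

## 2. Preliminaries

Let $\mathbb N=\{0,1,2,\dots\}$ and $\mathcal H_n=\ell^2(\mathbb N,\mathbb R^n)$. The $i$-th coordinate of $z\in\mathbb R^n$ is $z^{(i)}$. We write $S$ for the backward shift, $(Sx)_k=x_{k+1}$.

**Definition 2.1.** (See [8].) A continuous quadratic form $Q$ on a Hilbert space is a *Legendre form* if it is weakly lower semicontinuous, and if $x^j\rightharpoonup x$ and $Q(x^j)\to Q(x)$ together imply $x^j\to x$.

**Proposition 2.2.** (See [8, Proposition 3.79].) *Let $Q$ and $Q_1$ be continuous quadratic forms, with $Q_1$ of finite rank. If $Q(x)+Q_1(x)\ge\delta\|x\|^2$ for some $\delta>0$ and all $x$, then $Q$ is a Legendre form.*

**Definition 2.3.** A *stationary quadratic function* on $\mathcal H_n$ has the form
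$$g(x)=g^0(x_0)+\sum_{k\ge0}g^1(x_k,x_{k+1}),$$
where $g^0$ is a polynomial of degree at most two and $g^1$ is a quadratic form on $\mathbb R^{2n}$. It is *rational* if $g^0$ and $g^1$ have rational coefficients.

After grouping consecutive stages, this covers every function $\frac12\langle x,Tx\rangle+\langle c,x\rangle+\alpha$ in which $c$ has finite support and $T$ differs from a banded block Toeplitz matrix in finitely many entries. These operators $T$ are the matrices of polynomials in $S$ and $S^*$.

Given a polyhedron $P\subset\mathbb R^n\times\mathbb R^n$, a *$P$-path from $z$* is an infinite sequence with $x_0=z$ and $(x_k,x_{k+1})\in P$ for all $k$. For stationary quadratic functions $f,g_1,\dots,g_m$ we consider the problem with stagewise constraints
$$\min f(x)\quad\text{s.t.}\quad x\in\mathcal H_n,\ \ x\text{ is a }P\text{-path from }z,\tag{SQP}$$
and the problem with finitely many constraints
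$$\min f(x)\quad\text{s.t.}\quad x\in\mathcal H_n,\ \ g_i(x)\le0,\ i=1,\dots,m.\tag{FQP}$$
A problem is *solvable* if it has a feasible point at which the infimum is attained.

**Example 2.4.** On $\mathcal H_1$ let $Q(t)=\sum_k(t_{k+1}-t_k/4)^2$. We have
$$Q(t)+t_0^2=\tfrac{17}{16}\|t\|^2-\tfrac12\langle St,t\rangle\ge\tfrac9{16}\|t\|^2,$$
so $Q$ is a Legendre form. Fix $d\in\mathcal H_1$ and minimize $Q$ subject to $t_k\ge d_k$ for all $k$.

The sequence $t_k=R4^{-k}+(d_k-R4^{-k})^+$ is feasible. Its first term does not affect $Q$, and its second term tends to zero in $\mathcal H_1$ as $R\to\infty$. Hence the infimum is $0$. Since $Q(t)=0$ means $t_k=t_04^{-k}$, the infimum is attained if and only if $\sup_k4^kd_k<\infty$.

**Definition 2.5.** A *queue machine* has states $0,\dots,p-1$ and letters $0,\dots,s-1$, where $p,s\ge2$. For each state $q\ne0$ and each letter $a$ it has one instruction $(q',\pi)$, where $q'$ is a state and $\pi$ is a finite, possibly empty, word. This instruction sends the configuration $(q,aw)$ to $(q',w\pi)$. The machine *halts* when it reaches state $0$. A run is *regular* if its word is never empty and, in case the run halts, the last word is the single letter $0$.

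Let $\mathrm{Halt}\subset\mathbb N$ be the halting set, and let $\mathrm{Fin}$ be the set of indices of finite recursively enumerable sets. The first is $\Sigma^0_1$-complete and the second is $\Sigma^0_2$-complete [22]. In particular, $\mathrm{Halt}$ is undecidable, and neither $\mathrm{Fin}$ nor its complement is recursively enumerable.

**Proposition 2.6.** *For each of the following properties there are a queue machine and a computable sequence of initial configurations, all with regular runs, that have the property.*

(a) *The $j$-th run halts if and only if $j\in\mathrm{Halt}$.*

(b) *No run halts, and the $j$-th run visits state $p-1$ finitely often if and only if $j\in\mathrm{Fin}$.*

*Proof.* We use the classical simulation of Turing machines by queue machines (see [16]). The queue holds an instantaneous description followed by the end marker $0$. One pass, with the two letters last read kept in the finite control, replaces this description by the next one. The marker is appended again in the step in which it is read, so the queue is never empty.

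For (a), simulate a machine whose domain is $\mathrm{Halt}$. When it stops, discard all letters except the marker and enter state $0$.

For (b), simulate a machine that runs forever and enumerates the $j$-th recursively enumerable set. Pass through state $p-1$ once for each new element. $\square$

## 3. Decidability of solution existence

The main results rest on the next lemma. It shows that a convex polytope can force the run of a machine.

**Lemma 3.1.** *For every queue machine there are rational polytopes $P'\subset P\subset\mathbb R^5\times\mathbb R^5$ and a computable map from configurations with nonempty word to $\mathbb Q^5$ with the following properties. Both polytopes are symmetric about the origin and contain it in their interiors. If $(q_k,w_k)$ is a regular run with halting time $N\le\infty$, and $z_k$ is the image of $(q_k,w_k)$, then:*

(i) *$\|z_k\|\ge1$ and $sq_k\le z_k^{(1)}<s(q_k+1)-\frac12$;*

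(ii) *if $N=\infty$, then $(z_k)$ is the only $P$-path from $z_0$, and it is a $P'$-path;*

(iii) *if $N<\infty$, then $(z_0,\dots,z_N,0,0,\dots)$ is a $P$-path, and there is no $P'$-path from $z_0$.*

*Proof.* Put
$$\mu=ps,\qquad\beta=48\mu^4,\qquad\varepsilon=2\mu^2/\beta .$$

*Step 1: Encoding in the plane.* For a finite or infinite word $w=a_0a_1\cdots$ let $[w]=\sum_ia_i\beta^{-i}$. The empty word has value $0$. For a nonempty word,
$$0\le[w]-a_0\le\frac{s-1}{\beta-1}\le\frac\mu\beta .\tag{3.1}$$
To a configuration $(q,w)$ with first letter $a_0$ we attach the *index* $e=sq+a_0\in\{0,\dots,\mu-1\}$ and the coordinates
$$\xi=sq+[w],\qquad h=\beta^{-|w|}.$$
Thus $0\le\xi-e\le\mu/\beta$ and $0<h\le1/\beta$. An index $e\ge s$ determines an instruction $(q',\pi)$, and the next configuration has coordinates
$$F_e(\xi,h)=\bigl(sq'+\beta(\xi-e+[\pi]h),\ \beta^{1-|\pi|}h\bigr).\tag{3.2}$$
We regard $F_e$ as an affine map of the whole plane.

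*Step 2: The polytopes.* Define
$$\Lambda(\xi,h)=(\xi,\ h,\ \xi h,\ h^2,\ \xi^2-\mu^2)\in\mathbb R^5,$$
and send each configuration to $\Lambda(\xi,h)$. Assertion (i) follows from (3.1), since $\xi<\mu-\frac12$ gives $\mu^2-\xi^2\ge1$.

The set $\Lambda(\mathbb R^2)$ affinely spans $\mathbb R^5$. Every polynomial of degree at most two in $(\xi,h)$ equals $\psi\circ\Lambda$ for a unique affine function $\psi$. Hence there are rational affine maps $\widehat F_e$ of $\mathbb R^5$ with $\widehat F_e\circ\Lambda=\Lambda\circ F_e$. Put
$$W=[-\varepsilon,\varepsilon]^5,\qquad Z_e=\Lambda(e,0)+W,\qquad Z=\operatorname{conv}\Bigl(W\cup\bigcup_{e=0}^{\mu-1}\bigl(Z_e\cup-Z_e\bigr)\Bigr).$$
By the bounds in Step 1, a configuration of index $e$ is sent into $Z_e$.

Let $z^{\mathrm f}=\Lambda(0,1/\beta)\in Z_0$ be the image of the halting configuration. Define the rational polytopes
$$P_0=\{(z^{\mathrm f},0)\},\qquad P_e=\{(z,\widehat F_ez): z\in Z_e,\ \widehat F_ez\in Z\}\quad(s\le e<\mu).$$
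We call $W\times W$ and the sets $\pm P_e$, for $e=0$ and $s\le e<\mu$, the *pieces*. Let $P$ be the convex hull of all pieces. Let $P'$ be the convex hull of all pieces except $\pm P_0$. Both are symmetric, contain $W\times W$, and lie in $Z\times Z$.

Fix a regular run. Denote its indices by $e_k$, its coordinates by $(\xi_k,h_k)$, and the word appended at step $k$ by $\pi_k$. Then $(z_k,z_{k+1})\in P_{e_k}$ for $k<N$. If $N<\infty$, then $e_N=0$ and $z_N=z^{\mathrm f}$. So the sequences in (ii) and (iii) are paths of the stated kinds. It remains to exclude other paths.

*Step 3: Test functions.* For integers $0\le k\le N$ put
$$\kappa_k=[\pi_k\pi_{k+1}\cdots],\qquad\zeta_k=\xi_k+\kappa_kh_k=sq_k+[w_k\pi_k\pi_{k+1}\cdots],$$
where the concatenation extends over the rest of the run. By (3.1),
$$0\le\kappa_k\le\mu,\qquad e_k\le\zeta_k\le e_k+\mu/\beta\le\mu .\tag{3.3}$$
Let $\psi_k$ be the affine function with $\psi_k(\Lambda(\xi,h))=(\xi+\kappa_kh-\zeta_k)^2$. Explicitly,
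$$\psi_k(z)=\mu^2+\zeta_k^2-2\zeta_kz^{(1)}-2\kappa_k\zeta_kz^{(2)}+2\kappa_kz^{(3)}+\kappa_k^2z^{(4)}+z^{(5)}.$$
In particular $\psi_k(z_k)=0$.

For $k<N$ we have $\kappa_k=[\pi_k]+\beta^{-|\pi_k|}\kappa_{k+1}$. If $(\xi',h')=F_{e_k}(\xi,h)$, it follows that
$$\xi'+\kappa_{k+1}h'-\zeta_{k+1}=\beta\,(\xi+\kappa_kh-\zeta_k).$$
Indeed, the two sides have the same linear part by (3.2), and both vanish at $(\xi_k,h_k)$. Squaring, and using that $\Lambda(\mathbb R^2)$ affinely spans $\mathbb R^5$, we obtain
$$\psi_{k+1}\circ\widehat F_{e_k}=\beta^2\psi_k\quad\text{on }\mathbb R^5.\tag{3.4}$$

The absolute values of the linear coefficients of $\psi_k$ sum to at most $3\mu^2+4\mu+1\le6\mu^2$, and $6\mu^2\varepsilon=\frac14$. Therefore
$$|\psi_k-(e-\zeta_k)^2|\le\tfrac14\ \text{ on }Z_e,\qquad|\psi_k-\psi_k(0)|\le\tfrac14\ \text{ on }W.$$
Moreover $\mu^2\le\psi_k(0)\le2\mu^2$ and $\psi_k(-z)=2\psi_k(0)-\psi_k(z)$. By (3.3) we have $(e-\zeta_k)^2\le\mu^2$ for all $e$, and $(e-\zeta_k)^2\ge\frac34$ for $e\ne e_k$. These estimates give
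$$|\psi_k|\le5\mu^2\quad\text{on }Z,\tag{3.5}$$
$$\psi_k\ge\tfrac12\quad\text{on }W,\text{ on every }-Z_e,\text{ and on every }Z_e\text{ with }e\ne e_k.\tag{3.6}$$

*Step 4: Exclusion of other paths.* If $N<\infty$, put $\psi_{N+1}=0$. For integers $0\le k\le N$ define the affine function
$$D_k(z,z')=\beta^2\psi_k(z)-\psi_{k+1}(z').$$
It vanishes on $P_{e_k}$. This follows from (3.4) when $k<N$, and from $\psi_N(z^{\mathrm f})=0$ when $k=N$. On every other piece, (3.5) and (3.6) give
$$D_k\ge\beta^2/2-5\mu^2\ge1.$$
Hence $D_k\ge0$ on $P$, and its zero set in $P$ is exactly $P_{e_k}$.

Let $x$ be a $P$-path. For every integer $n\le N$,
$$\sum_{k=0}^n\beta^{-2k-2}D_k(x_k,x_{k+1})=\psi_0(x_0)-\beta^{-2n-2}\psi_{n+1}(x_{n+1}).\tag{3.7}$$
Suppose that $x_0=z_0$, so that $\psi_0(x_0)=0$. If $N=\infty$, the right side tends to $0$ by (3.5). If $N<\infty$, it equals $0$ for $n=N$. The terms on the left are nonnegative, so in both cases they all vanish.

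If $N=\infty$, this gives $x_{k+1}=\widehat F_{e_k}x_k$ for all $k$, and hence $x_k=z_k$. If $N<\infty$, it gives $D_N(x_N,x_{N+1})=0$. Since $D_N\ge1$ on $P'$, the sequence $x$ is not a $P'$-path. Every $P'$-path is a $P$-path, so the proof is complete. $\square$

Being symmetric with nonempty interior, each of these polytopes can be written as
$$\{(z,z'):\|Ez+Gz'\|_\infty\le1\}\tag{3.8}$$
with rational matrices $E$ and $G$.

**Theorem 3.2** (Undecidability Theorem 1). *There are fixed rational matrices $E,G$ with five columns such that it is undecidable, given $z\in\mathbb Q^5$, whether the problem*
$$\min\sum_{k\ge0}\|x_k\|^2\quad\text{s.t.}\quad x\in\mathcal H_5,\ \ x_0=z,\ \ \|Ex_k+Gx_{k+1}\|_\infty\le1\ \ (k\ge0)\tag{3.9}$$
*has a solution. The set of rational $z$ for which it has one is $\Sigma^0_1$-complete. For each such $z$ some feasible sequence has finite support, but no computable function of $z$ bounds the least possible length of that support.*

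*Proof.* Apply Lemma 3.1 to the machine of Proposition 2.6(a), and write $P$ in the form (3.8). The feasible set of (3.9) is closed and convex. It therefore has a least norm element exactly when it is nonempty.

Let $z$ be the image of the $j$-th initial configuration. If $j\in\mathrm{Halt}$, Lemma 3.1(iii) gives a feasible sequence. Otherwise, by (i) and (ii), the only $P$-path from $z$ is not square summable. Thus (3.9) is solvable if and only if $j\in\mathrm{Halt}$.

Now let $z$ be arbitrary. A feasible sequence tends to zero, and $0\in\operatorname{int}P$. So it remains feasible when a sufficiently late tail is replaced by zeros. For each $n$, the existence of a feasible sequence supported in $\{0,\dots,n\}$ is a finite rational linear feasibility problem. Hence the set of solvable instances is recursively enumerable, and a computable bound on $n$ would make it decidable. $\square$

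Problem (3.9) is a regulator problem for the controllable system $x_{k+1}=u_k$ with mixed constraints. Box constraints are already enough.

**Corollary 3.3.** *There are fixed rational matrices $A$ and $B$, with $A^2=0$ and $B$ having five columns, such that it is undecidable, given a rational initial state $v_0$, whether the problem*
$$\min\sum_{k\ge0}\bigl(\|v_k\|^2+\|u_k\|^2\bigr)\quad\text{s.t.}\quad v_{k+1}=Av_k+Bu_k,\ \ \|v_k\|_\infty\le1,\ \ \|u_k\|_\infty\le1$$
*has a solution of finite cost.*

*Proof.* Take $P,E,G$ from Theorem 3.2 and an integer $\rho$ with $P\subset[-\rho,\rho]^{10}$. Use the state $v=(x,y)$, the initial state $(z/\rho,0)$, and the dynamics
$$x_{k+1}=u_k,\qquad y_{k+1}=\rho(Ex_k+Gu_k).$$
The constraints hold if and only if $\rho x$ is a $P$-path from $z$. The cost is finite if and only if $x\in\mathcal H_5$. As before, a solution exists exactly when some feasible point has finite cost. $\square$

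A *linear-constraint loop* is a finite system $Cv+C'v'\le d$. It *terminates from $v_0$* if there is no infinite sequence starting at $v_0$ whose consecutive pairs satisfy the system.

**Corollary 3.4.** (a) *For a fixed symmetric rational polytope $P'\subset\mathbb R^{10}$ with nonempty interior, it is undecidable whether a given $z\in\mathbb Q^5$ belongs to the maximal controlled invariant set of the system $x_{k+1}=u_k$, $(x_k,u_k)\in P'$.*

(b) *For a fixed linear-constraint loop with integer coefficients and six variables, termination from a given integer point is undecidable. This holds whether the variables range over $\mathbb Z$, $\mathbb Q$ or $\mathbb R$.*

*Proof.* Use the machine of Proposition 2.6(a). The set in (a) consists of the points from which a $P'$-path exists, so (a) follows from Lemma 3.1(ii) and (iii).

For (b), write $P'$ in the form (3.8). Let $M$ be a positive common denominator of the coefficients of all the maps $\widehat F_e$. After clearing denominators, consider the loop
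$$t'=Mt,\qquad\|MEy+Gy'\|_\infty\le t'$$
in the variables $(t,y)\in\mathbb R\times\mathbb R^5$. Start it at $(t_0,t_0z_0)$, where $t_0$ is a positive common denominator of the coordinates of $z_0$. Its infinite real runs are exactly the sequences $(t_k,t_kx_k)$ with $t_k=M^kt_0$ and $x$ a $P'$-path from $z_0$. If the machine halts, there is none. Otherwise there is exactly one, and it is integral because $z_{k+1}=\widehat F_{e_k}z_k$. $\square$

**Remark 3.5.** By (3.7), $\psi_0\ge0$ at every point from which a $P$-path exists. Our initial points satisfy $\psi_0(z_0)=0$, so they lie on the boundary of that set. The results concern exact solvability, and we claim nothing about approximate versions.

In Theorem 3.2, solvability coincides with feasibility. We next consider problems for which feasibility, boundedness from below and the Legendre property are all guaranteed. With finitely many constraints, such problems would be solvable by [10, Theorem 3.2].

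**Theorem 3.6** (Undecidability Theorem 2). *There are a rational polyhedral cone $K\subset\mathbb R^7\times\mathbb R^7$, a nonnegative rational stationary Legendre form $f$ on $\mathcal H_7$, and a computable sequence $v^j\in\mathbb Q^7$ with the following property. Problem (SQP) with data $f,K,v^j$ is feasible for every $j$, and it is solvable if and only if $j\in\mathrm{Fin}$. In particular, neither the solvable nor the unsolvable members of this family form a recursively enumerable set.*

*Proof.* Apply Lemma 3.1 to the machine of Proposition 2.6(b), and write $P$ in the form (3.8). Put $\alpha=s(p-1)-\frac12$. The variables at stage $k$ are $(x_k,r_k,t_k)\in\mathbb R^5\times\mathbb R\times\mathbb R$. Define $K$ by
$$2r_{k+1}=r_k,\qquad\|Ex_k+2Gx_{k+1}\|_\infty\le r_k,\qquad t_{k+1}\ge x_{k+1}^{(1)}-\alpha r_{k+1},$$
and put
$$f=\sum_{k\ge0}\bigl(\|x_k\|^2+r_k^2\bigr)+\sum_{k\ge1}(t_{k+1}-t_k/4)^2+\chi ,$$
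where, for the moment, $\chi=0$. The last sum omits $k=0$ because (SQP) prescribes $t_0$. Thus $f$ is stationary in the sense explained after Definition 2.3: its operator differs from a block tridiagonal Toeplitz matrix in finitely many entries. We keep $\chi=0$ throughout. By Example 2.4,
$$f+t_0^2+t_1^2\ge\tfrac9{16}\|(x,r,t)\|^2,$$
so $f$ is a nonnegative Legendre form.

Let $(z_k)$ be the image of the $j$-th run, and put $v^j=(z_0,1,0)$. The first two constraints say that $r_k=2^{-k}$ and that $(2^kx_k)$ is a $P$-path from $z_0$. By Lemma 3.1(ii), they hold exactly when $x_k=2^{-k}z_k$. This sequence belongs to $\mathcal H_5$ because $P$ is bounded.

What remains is the problem of Example 2.4 for $(t_k)_{k\ge1}$, with
$$d_k=2^{-k}\bigl(z_k^{(1)}-\alpha\bigr).$$
It is feasible, and it is solvable exactly when $\sup_k4^kd_k<\infty$. By Lemma 3.1(i), we have $4^kd_k\ge2^{k-1}$ if $q_k=p-1$, and $d_k<0$ otherwise. So the problem is solvable exactly when state $p-1$ is visited finitely often, that is, when $j\in\mathrm{Fin}$. $\square$

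We now turn to finitely many constraints. Note that (FQP) includes stagewise linear *equations*, written as $\sum_k\|Ex_k+Gx_{k+1}\|^2\le0$.

A function as in Definition 2.3 is a polynomial in $x_0$ and the entries of
$$\Gamma(x)=\sum_{k\ge0}\binom{x_k}{x_{k+1}}\binom{x_k}{x_{k+1}}^{\!\top}.$$
Let $\mathcal M_n$ be the set of triples $(A,b,C)\in\mathbb R^{r\times r}\times\mathbb R^r\times\mathbb R^{n\times r}$, with $1\le r\le2n$, such that
$$AA^\top+bb^\top=I,\qquad\det(b,Ab,\dots,A^{r-1}b)\ne0.\tag{3.10}$$
The idea of matching initial values and second moments by a system of low order goes back to Mullis and Roberts [18]. We prove the version we need, which includes all degenerate cases.

**Lemma 3.7.** *If $(A,b,C)\in\mathcal M_n$, then $y_k=CA^kb$ decays geometrically, and*
$$y_0=Cb,\qquad\Gamma(y)=\binom{C}{CA}\binom{C}{CA}^{\!\top}.\tag{3.11}$$
*For every $x\in\mathcal H_n$ there is such a sequence $y$ with $y_0=x_0$ and $\Gamma(y)=\Gamma(x)$.*

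*Proof.* From (3.10) we get
$$I-A^l(A^l)^\top=\sum_{k<l}(A^kb)(A^kb)^\top .$$
For $l=r$ the right side is positive definite, so $\|A^r\|<1$. Letting $l\to\infty$ gives (3.11).

For the second assertion we may assume $x\ne0$. Let $X_0\subset\mathcal H_1$ be the span of the coordinate sequences $x^{(1)},\dots,x^{(n)}$. Put $X=X_0+SX_0$ and $r=\dim X\le2n$. The isometry $h\mapsto(h_0,Sh)$ from $X_0$ into $\mathbb R\oplus X$ extends to a linear isometry $J=(\gamma,L):X\to\mathbb R\oplus X$. Define
$$U(J)=\{h\in X:\gamma L^kh=0\text{ for all }k\ge0\}.$$
Only $k<r$ matters here, by the Cayley–Hamilton theorem. The map $L$ sends $U(J)$ isometrically onto itself. Choose the extension $J$ so that $U=U(J)$ has least dimension. We claim that $U=\{0\}$.

Suppose not. If $U\subset X_0$, then $h_k=\gamma L^kh=0$ for all $h\in U$ and all $k$, which is impossible. So there is a unit vector $d\in X$, orthogonal to $X_0$, with $\Pi d\ne0$, where $\Pi$ is the orthogonal projection onto $U$. Take a unit vector $\nu\in\mathbb R\oplus X$ orthogonal to $JX$. For small $\theta>0$ put $\delta=1-\cos\theta$ and
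$$J_\theta h=Jh+\langle h,d\rangle(\nu\sin\theta-\delta Jd).$$
Then $J_\theta=(\gamma_\theta,L_\theta)$ is another isometric extension.

The space $U(J_\theta)$ is the kernel of a matrix that depends continuously on $\theta$. By minimality, it has the same dimension as $U$ for small $\theta$. Hence its orthogonal projection $\Pi_\theta$ tends to $\Pi$ as $\theta\to0$.

For $u\in U$ we have $Ju=(0,Lu)$, and so
$$\langle L_\theta h,Lu\rangle=\langle J_\theta h,Ju\rangle=\langle h-\delta\langle h,d\rangle d,\,u\rangle .$$
Consequently $\|\Pi L_\theta h\|^2=\|\Pi h-\delta\langle h,d\rangle\Pi d\|^2$. Sum this identity over an orthonormal basis of $U(J_\theta)$. Since $L_\theta$ maps this basis to another one, the sums of $\|\Pi L_\theta h\|^2$ and $\|\Pi h\|^2$ cancel. We obtain
$$2\langle\Pi_\theta d,\Pi d\rangle=\delta\,\|\Pi d\|^2\,\|\Pi_\theta d\|^2.$$
Letting $\theta\to0$ gives $\Pi d=0$. This contradiction proves the claim.

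In an orthonormal basis of $X$ write $\gamma=b^\top$ and $L=A^\top$. Then (3.10) holds, because $J$ is an isometry and $U=\{0\}$. Let the rows of $C$ be the coordinates of the $x^{(i)}$. Then $Cb=x_0$, and the rows of $CA$ are the coordinates of the $Sx^{(i)}$. So the matrix in (3.11) is the Gram matrix of these $2n$ sequences, which is $\Gamma(x)$. $\square$

**Theorem 3.8** (Decidability Theorem). *Let $f,g_1,\dots,g_m$ be stationary quadratic functions on $\mathcal H_n$, convex or not, written as in Definition 2.3. Let $\tilde f,\tilde g_i$ be the polynomials in $(A,b,C)$ obtained from them by the substitution (3.11). Then (FQP) is solvable if and only if the finite-dimensional problem*
$$\min\tilde f(\omega)\quad\text{s.t.}\quad\omega\in\mathcal M_n,\ \ \tilde g_i(\omega)\le0,\ i=1,\dots,m,\tag{3.12}$$
*is solvable. In that case (FQP) has a geometrically decaying solution. For rational data, solvability is decidable.*

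*Proof.* By Lemma 3.7, the range of $(f,g_1,\dots,g_m)$ on $\mathcal H_n$ equals the range of $(\tilde f,\tilde g_1,\dots,\tilde g_m)$ on $\mathcal M_n$. This proves the equivalence, and a solution of (3.12) gives the solution $(CA^kb)_k$ of (FQP). For rational data, solvability of (3.12) is a first-order sentence about the ordered field of real numbers. Such sentences are decidable [23]. $\square$

Finally, we show that this theorem does not extend from $\mathbb N$ to $\mathbb N^2$. Let $S_1,S_2$ be the two backward shifts on $\ell^2(\mathbb N^2)$. Polynomials in these shifts and their adjoints include boundary terms along the two edges.

**Theorem 3.9.** *There are an integer $r$ and a positive semidefinite operator $T$ on $\ell^2(\mathbb N^2,\mathbb R^r)$ with the following properties. The entries of $T$ are rational polynomials in $S_1,S_2,S_1^*,S_2^*$, and $\langle x,Tx\rangle$ is a Legendre form. It is undecidable, given a standard basis vector $c$, whether $\langle x,Tx\rangle+\langle c,x\rangle$ has an unconstrained minimizer.*

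*Proof.* By Minsky [17], there is a two-counter machine for which halting from a given configuration is undecidable. Let it have $r$ states, and let it count both counters down to zero once it reaches its halting state. Then it has a single terminal configuration $\sigma_*$. Every other configuration $\sigma\in\{1,\dots,r\}\times\mathbb N^2$ has a successor $\sigma^+$, in which at most one counter has changed, by one unit.

Define $(Vx)(\sigma)=x(\sigma^+)$ for $\sigma\ne\sigma_*$, and $(Vx)(\sigma_*)=0$. The zero tests are the projections $I-S_i^*S_i$, so the entries of $V$ are polynomials in the shifts and their adjoints. Each configuration has at most $5r$ predecessors, whence $\|V\|^2\le5r$. With $\theta=1/(5r)$, the operator $I-\theta V$ is therefore invertible. Put $y=(I-\theta V)x$ and define the self-adjoint operator $T$ by
$$\langle x,Tx\rangle=\|y\|^2-x(\sigma_*)^2=\sum_{\sigma\ne\sigma_*}y(\sigma)^2 .$$
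This is a nonnegative Legendre form by Proposition 2.2.

Let $c$ be the basis vector at $\sigma_0$, and let $\sigma_0,\sigma_1,\dots$ be the finite or infinite run from $\sigma_0$. The Neumann series gives
$$\langle c,x\rangle=\sum_k\theta^ky(\sigma_k)=\langle a,y\rangle$$
for a square summable $a$. We have $a(\sigma_*)\ne0$ exactly when the run halts. In that case the objective is unbounded below. Otherwise $y=-a/2$ gives a minimizer. $\square$

## 4. Conclusions

For rational stationary quadratic programs on the half-line, solution existence is decidable under finitely many quadratic constraints. It becomes undecidable, even for convex problems, when linear inequalities are imposed at every stage or when the half-line is replaced by the quarter plane with boundary terms. In both cases the Legendre property does not restore decidability. Read algorithmically, the question of Dong and Tam therefore has a positive answer for the class in Theorem 3.8 and a negative answer in general.

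Several questions remain. What is the least number of variables per stage for which Theorem 3.2 holds? Our construction constrains the state and prescribes the initial point. It does not settle the reachability problem of [11] in which only the control is confined to a convex polytope, nor termination of a linear-constraint loop from all initial points. Finally, is solvability under finitely many convex quadratic constraints decidable for rational banded convolution operators on $\ell^2(\mathbb Z^2)$, where there is no boundary?
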